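# Inducing Equilibria in Networked Public Goods Games through a One-Step Reduction to Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In a binary networked public goods game, each agent decides whether to pay for an action that benefits her and her neighbors. A principal can influence these decisions by adding and removing edges, each at its own cost. Kempe, Yu, and Vorobeychik showed that for sigmoid utilities, which include convex and concave ones, he can find in polynomial time a cheapest modification under which exactly a given set of agents invests in some pure equilibrium. We give a simpler proof, for arbitrary non-negative rational or infinite edge costs. Like the original, it reduces the problem to minimum-cost perfect matching. The reduction has two kinds of nodes and three rules for edges, and each direction is verified in a few lines. It needs no intermediate factor problem, parity correction, or penalty weights. We also give short proofs of the accompanying NP-hardness results.

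## 1 Introduction

Whether a person gets vaccinated, secures her computer, or reports a crime often depends on how many of her contacts do so. Networked public goods games [1] model such decisions. A principal who dislikes the outcome may try to change who is in contact with whom.

Kempe, Yu, and Vorobeychik [7] asked when such a change can be computed efficiently. Their principal pays separately for each edge he adds or removes, and has a budget. He wants a pure equilibrium in which the investors are all agents, exactly a set $S$, a superset of $S$, or at least $r$ agents. Table 1 shows their classification.

| utilities | all | $=S$ | $\supseteq S$ | $\ge r$ |
|---|---|---|---|---|
| general | hard | hard | hard | hard |
| sigmoid | poly | poly | hard | hard |
| convex | poly | poly | hard | hard |
| concave | poly | poly | hard | hard |

*Table 1: The classification of [7]. "Hard" means NP-hard.*

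The main theorem of [7] supplies the entries marked "poly." Its core is the problem of editing a graph at minimum cost so that the degree of each node $i$ lies in a given interval $[L_i,R_i]$. The original reduction to matching tracks additions and removals separately. It uses six families of nodes and a parity node, and it needs a case analysis to show that the family sizes are non-negative.

Our proof (Section 4) rests on one observation. Let agent $i$ list the other $n-1$ agents, with her neighbors first. Her degree lies in $[L_i,R_i]$ exactly when

> every neighbor has position at most $R_i$, and every non-neighbor has position greater than $L_i$.

We therefore create a node for every position, *including those that no neighbor may occupy*. Each pair of agents, adjacent or not, then takes one position at each end. No nodes are left over, so the perfect matching can be written down pair by pair.

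The only outside result in this proof is Edmonds' algorithm for minimum-cost perfect matching, which [7] uses as well. Some such algorithm is unavoidable, since matching is the special case $L_i=R_i=1$. Section 3 proves the remaining entries of Table 1 and is not needed for Section 4.

**Related Work:** Encoding degrees by matchings goes back to Tutte [14], who treated exact degrees. Our first two edge rules are a standard form of his gadget. Splitting the cost of an edge between its ends, and letting spare nodes match each other for free, are devices also used in [7]. Lovász [8] characterized the graphs having a subgraph with degrees in given intervals; see Sebő [11] for a recent account. Mathieson and Szeider [10] showed that reaching exact degrees by edge additions and removals is tractable.

The main theorem can also be assembled from classical results, in three steps:

1. Write the editing cost as a signed weight on the complete graph, treating infinite costs separately.
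2. Turn intervals into exact degrees, by doubling the graph or adding an auxiliary vertex (see Gabow [4, 5]).
3. Apply Tutte's gadget.

Alternatively, one can start from a gadget for upper bounds alone, such as Shiloach's [13], and enforce the lower bounds by sufficiently large rewards. Algorithms for more general degree sets [2, 12] call weighted factor algorithms as subroutines.

What we add is the use of all $n-1$ positions. This handles both bounds in a single gadget, with the original costs, and removes the need for doubling, an auxiliary vertex, or large rewards. We have not seen this form of the gadget elsewhere, although Tutte's construction has many variants. We claim no improvement in running time.

## 2 Model

### 2.1 Binary Networked Public Goods Game

We use the model of [7]. The agents $V=\{1,\dots,n\}$ are the nodes of a simple undirected graph $G=(V,E)$. We write $ij$ for an unordered pair of distinct agents, $N_E(i)$ for the set of neighbors of $i$, and $d_E(i)=|N_E(i)|$.

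Agent $i$ chooses $x_i\in\{0,1\}$, where $1$ means investing. If $n_i$ of her neighbors invest, her utility is
$$g_i(x_i+n_i)-c_ix_i .$$
Here $c_i$ is her investment cost, and $g_i$ is a non-negative, non-decreasing function given by its values on $\{0,\dots,n\}$. In a *pure strategy Nash equilibrium* (PSNE), every agent plays a best response and invests when indifferent. We identify a strategy profile with its set $I$ of investors.

### 2.2 Network Modifications

The principal is given a graph $G'=(V,E')$, a budget $B$, and a cost $\gamma_e\ge 0$ for each pair $e$. All numbers are rational and written in binary, except that $\gamma_e=\infty$ is allowed. Changing $E'$ into $E$ costs
$$\operatorname{cost}(E)=\sum_{e\in E\triangle E'}\gamma_e .$$

**Definition 2.1 (Network Design for Degree Sets [7]).** Let $\mathcal P$ be a class of utility functions, and let $\mathcal X$ be one of the targets $I=V$ ("all"), $I=S$, $I\supseteq S$, or $|I|\ge r$. The problem $\mathrm{NDDS}(\mathcal P,\mathcal X)$ asks for an edge set $E$ with $\operatorname{cost}(E)\le B$ such that the game on $(V,E)$ has a PSNE $I$ meeting the target, or for a report that none exists.

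### 2.3 Utility Functions and Induced Degrees

Let $\Delta g_i(z)=g_i(z+1)-g_i(z)$. The *investment degree set* of agent $i$ is
$$D_i=\{z\in\{0,\dots,n-1\} : \Delta g_i(z)\ge c_i\}.$$
Comparing the utilities of the two actions shows that $I$ is a PSNE if and only if
$$i\in I\iff |N_E(i)\cap I|\in D_i\qquad\text{for all } i\in V. \tag{1}$$

The function $g_i$ is *concave* if $\Delta g_i$ is non-increasing, and *convex* if $\Delta g_i$ is non-decreasing. It is *sigmoid* if $\Delta g_i$ is first non-decreasing and then non-increasing, where either part may be empty. This is the restriction to integers of being convex up to some point and concave after it.

**Lemma 2.2 ([7]).** *The sets $D_i$ arising from general, sigmoid, convex, and concave functions are, respectively, all subsets, all intervals, all upward-closed subsets, and all downward-closed subsets of $\{0,\dots,n-1\}$. Each class includes the empty set.*

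*Proof.* The set $D_i$ is a superlevel set of $\Delta g_i$, so it has the stated shape. Conversely, given $D_i$, take $c_i=1$ and $g_i(0)=0$, and let $\Delta g_i$ be the indicator function of $D_i$. ∎

Both translations take polynomial time, so we describe instances by their sets $D_i$.

## 3 Hardness Results

We use two NP-complete problems [6].

- **Independent Set:** Given a graph $K$ and an integer $1\le k\le |V(K)|$, does $K$ have $k$ pairwise non-adjacent nodes?
- **Exact Cover by 3-Sets (X3C):** Given a set $U$ of $3q$ elements and a family $\mathcal F$ of triples in $U$, do some $q$ of the triples cover $U$?

The *incidence graph* of an X3C instance has node set $U\cup\mathcal F$ and joins each triple to its three elements.

### NDDS(concave, $\supseteq S$) and NDDS(concave, $\ge r$)

Here we keep the construction of [7], which serves both targets.

**Theorem 3.1.** *Both problems are NP-hard, even when all edge costs are infinite. The same therefore holds for sigmoid utilities.*

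*Proof.* Given $K$ and $k$, add an isolated node $w$, and then a node $u$ adjacent to all other nodes. Let $D_u=\{0,\dots,k\}$, and let $D_v=\{0\}$ for $v\ne u$. Take $S=\{w\}$, $r=k+1$, and $B=0$.

If $u$ invests in a PSNE, nobody else does, and neither target is met. By (1), a set $I$ avoiding $u$ is a PSNE exactly when it is a maximal independent set of $K+w$ with $|I|\ge k+1$. Such a set meets both targets. One exists exactly when $K$ has an independent set of size $k$. ∎

### NDDS(general, all)

This reduction is classical; see [9, Section 10.2].

**Theorem 3.2.** *$\mathrm{NDDS}(\text{general},\text{all})$ is NP-hard, even when removals are free and additions are forbidden. Taking $S=V$ or $r=n$ gives the same for the other three targets.*

*Proof.* Let $G'$ be the incidence graph of an X3C instance, and let $B=0$. Give each element the degree set $\{1\}$ and each triple the degree set $\{0,3\}$. A subgraph has these degrees exactly when its edges are those incident on the triples of an exact cover. ∎

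### NDDS(convex, $\supseteq S$) and NDDS(convex, $\ge r$)

The following argument replaces the reduction from Clique in [7]. It also covers the target $\ge r$, for which the example invoked in [7] has concave utilities only.

**Theorem 3.3.** *Both problems are NP-hard, even when every addition costs $1$ and removals are free.*

*Proof.* Take an X3C instance with $q\ge2$ even, adding three new elements and a triple containing them if necessary. Let $G'$ be its incidence graph. Give each element the degree set $\{1,\dots,n-1\}$ and each triple the degree set $\{4,\dots,n-1\}$. Take $B=q/2$, $S=U$, and $r=4q$.

Given an exact cover $\mathcal C$, pair up its triples with $q/2$ new edges, and let $I=U\cup\mathcal C$. Each element has one neighbor in $I$, each triple in $\mathcal C$ has four, and every other triple has three. So $I$ is a PSNE meeting both targets.

Conversely, suppose that a modification within budget has a PSNE $I$ meeting either target. Let $X$ be the set of endpoints of added edges, so $|X|\le q$. An investing triple has degree at least four, and hence lies in $X$. Thus at most $q$ triples invest, and under either target $U\subseteq I$.

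An element outside $X$ has an investing neighbor along an original edge, so it belongs to a triple in $X$. Therefore
$$3q\le |X\cap U|+3|X\cap\mathcal F|\le 3|X|\le 3q .$$
Equality forces $X\cap U=\emptyset$ and $|X|=q$. Hence $X$ consists of $q$ triples that cover $U$. ∎

## 4 Tractable Cases

We now prove the main theorem, using the following result.

**Edmonds' theorem [3].** *Given a graph with rational edge costs, one can find a minimum-cost perfect matching, or determine that there is no perfect matching, in polynomial time.*

### 4.1 Tractability of NDDS(sigmoid, all)

If some $D_i$ is empty, there is no solution. Otherwise, write $D_i=\{L_i,\dots,R_i\}$ with $0\le L_i\le R_i\le n-1$. Call an edge set $E$ *feasible* if $L_i\le d_E(i)\le R_i$ for all $i$. By (1), it suffices to find a cheapest feasible set.

Let $a_e$ be the cost of ending up with the pair $e$ present, and $b_e$ the cost of ending up with it absent. That is, $(a_e,b_e)=(0,\gamma_e)$ for $e\in E'$, and $(a_e,b_e)=(\gamma_e,0)$ for $e\notin E'$. Then
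$$\operatorname{cost}(E)=\sum_{e\in E}a_e+\sum_{e\notin E}b_e .$$

We construct a graph $H$. Each agent $i$ has a *port* $p_{i,j}$ for every agent $j\ne i$, and a *slot* $s_{i,k}$ for every position $k=1,\dots,n-1$. For all $i\neq j$, the graph $H$ has the following edges.

| edge | present when | cost |
|---|---|---|
| $p_{i,j}\,p_{j,i}$ | always | $b_{ij}$ |
| $p_{i,j}\,s_{i,k}$ | $k\le R_i$ | $a_{ij}/2$ |
| $s_{i,k}\,s_{j,\ell}$ | $k>L_i$ and $\ell>L_j$ | $0$ |

A perfect matching $M$ of $H$ encodes the edge set
$$E(M)=\{ij : p_{i,j}\,p_{j,i}\notin M\}.$$

**Theorem 4.1.** *An edge set is feasible if and only if it equals $E(M)$ for some perfect matching $M$ of $H$. Every perfect matching $M$ has cost $\operatorname{cost}(E(M))$.*

*Proof.* Let $M$ be a perfect matching, and let $E=E(M)$. If $ij\notin E$, the ports $p_{i,j}$ and $p_{j,i}$ are matched to each other, at cost $b_{ij}$. If $ij\in E$, each is matched to a slot of its own agent, at total cost $a_{ij}$. All other edges of $M$ are free, so $M$ costs $\operatorname{cost}(E)$.

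It also follows that exactly $d_E(i)$ slots of $i$ are matched to ports. These include the first $L_i$ slots, which are adjacent only to ports. They lie among the first $R_i$ slots, since no later slot is adjacent to a port. Hence $L_i\le d_E(i)\le R_i$.

Conversely, let $E$ be feasible. Each agent $i$ lists the other agents, neighbors first. If $j$ has position $k$ in this list, write $t_{i,j}=s_{i,k}$. Then
$$k\le d_E(i)\le R_i\ \text{ if } ij\in E,\qquad\quad k>d_E(i)\ge L_i\ \text{ if } ij\notin E. \tag{2}$$
The quadruples $\{p_{i,j},p_{j,i},t_{i,j},t_{j,i}\}$, one for each pair $ij$, partition the nodes of $H$. Match each quadruple as in Figure 1:

- If $ij\in E$, use $p_{i,j}\,t_{i,j}$ and $p_{j,i}\,t_{j,i}$.
- If $ij\notin E$, use $p_{i,j}\,p_{j,i}$ and $t_{i,j}\,t_{j,i}$.

These edges exist by (2), and they form a perfect matching $M$ with $E(M)=E$. ∎

```
      ij in E                   ij not in E

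  p(i,j)    p(j,i)          p(i,j) ---- p(j,i)
    |         |
  t(i,j)    t(j,i)          t(i,j) ---- t(j,i)
```

*Figure 1: The two ways to match the four nodes of a pair.*

The graph $H$ has $2n(n-1)$ nodes and can be built in polynomial time. Delete its edges of infinite cost and apply Edmonds' theorem. If no perfect matching remains, then no feasible set has finite cost. Otherwise, a minimum-cost perfect matching $M$ gives a cheapest feasible set $E(M)$, whose cost we compare with $B$. This solves $\mathrm{NDDS}(\text{sigmoid},\text{all})$.

### 4.2 Tractability of NDDS(sigmoid, $=S$)

As in [7], the problem for an arbitrary set $S$ splits into independent parts.

**Theorem 4.2 (Kempe, Yu, and Vorobeychik [7]).** *For sigmoid utilities, and in particular for convex or concave ones, NDDS with target "all" or "$=S$" is solvable in polynomial time. The edge costs may be arbitrary non-negative rationals or $\infty$. Whenever a solution exists, the algorithm returns one of minimum cost.*

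*Proof.* Put $I=S$ in (1). The conditions for the agents in $S$ involve only pairs inside $S$. The condition for an agent $i\notin S$ involves only the pairs between $i$ and $S$. These groups of pairs are disjoint and costs are additive, so we optimize each group separately. All other pairs are left unchanged.

The pairs inside $S$ form an instance of $\mathrm{NDDS}(\text{sigmoid},\text{all})$ on $G'[S]$, with the intervals $D_i\cap\{0,\dots,|S|-1\}$. Section 4.1 solves it.

An agent $i\notin S$ starts with $d=|N_{E'}(i)\cap S|$ neighbors in $S$. She must end with $k$ of them, for some $k\in\{0,\dots,|S|\}\setminus D_i$. Since costs are non-negative, a cheapest way to reach a given $k\ge d$ is to add the $k-d$ cheapest missing edges from $i$ to $S$. For $k<d$, it is to remove the $d-k$ cheapest existing ones. We try every allowed $k$ and keep the best.

If some group has no solution, or the optimal costs sum to more than $B$, the instance has no solution. Otherwise, the optimal choices together form a cheapest one. ∎

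## 5 Conclusion

Once a matching encodes the final network, additions and removals differ only in which edges of $H$ carry the cost. Once non-neighbors occupy slots too, lower and upper degree bounds each become a single adjacency rule. These two choices give the short proof of Theorem 4.1. The argument uses additivity of the edge costs, and does not address the non-additive costs that [7] proposes for further study.
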